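# Connected Subspace Clustering on Grids: A Short Hardness Proof, Two Clusters, and a Tight Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** When measurements are taken on a map, one often wants to group them into regions that are both homogeneous and contiguous. Hillebrand et al. model this task as *Connected Subspace Clustering*. They show that it is NP-hard to approximate within $\Omega(n^{1/2-\varepsilon})$, already for zero-dimensional subspaces and grid graphs with holes. We give a shorter proof of their theorem. We take the standard drawing of a planar monotone formula, add two horizontal lines and one arch per clause, and pull the variables apart. A truth assignment is then read off from any cheap clustering by a vote among at most three cells per variable. The proof works on the real line and for every fixed number $k\ge 2$ of clusters. It yields the factor $n^{1-\varepsilon}$, whose exponent is optimal.

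## 1 Introduction

Many applications of clustering come with side constraints, and for spatial data a natural one is contiguity. In *connected clustering* [7], the input points are also the vertices of a *connectivity graph*, which need not be related to their distances, and each cluster must be connected in this graph.

Motivated by sea level geodesy, Hillebrand et al. [10] combine this constraint with the subspace clustering objective. Their connectivity graph is an ocean grid from which the land has been removed. Their main theorem states that on such grid graphs with holes, the problem is NP-hard to approximate within $\Omega(n^{1/2-\varepsilon})$. This holds for subspaces of dimension $m'=0$ in $\mathbb{R}^t$, where $t$ is at least the number $k$ of clusters.

Their proof, the only earlier one that we know of, has three stages. It first reduces the vertex-disjoint paths problem on grids to a discrete clustering problem in a star metric, surrounding every terminal with four large blocks. It then compares discrete and continuous centers. Finally, it realizes the metric by a simplex. In this paper, a single direct reduction replaces all three stages.

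### 1.1 Our Contributions

*(i)* We give a short proof of the hardness theorem of [10]. It needs no terminal blocks, no intermediate discrete problem, no comparison of centers and no metric embedding. Its only outside ingredient is the NP-hardness of a standard variant of planar satisfiability.

*(ii)* The proof covers every fixed $k\ge2$ and every dimension $t\ge1$. The reduction of [10] uses one cluster per terminal pair. It therefore needs $k$ to grow with the input, because a fixed number of disjoint paths can be found in polynomial time [11].

*(iii)* With no additional work, the factor improves to $n^{1-\varepsilon}$. In [10], blocks of area about $L^2$ are separated by paths of length about $L$, and every solution pays for these paths. In our instances, a good solution pays nothing for the long parts of the graph.

### 1.2 Related Work

*Connected $k$-median/$k$-means:* Gupta et al. [9] prove a logarithmic lower bound on star-like graphs. Eube et al. [6] obtain the factor $n^{1-\varepsilon}$ for connected $2$-median on general graphs. We borrow their idea of letting two clusters represent the two truth values. Their gap comes from making many copies of vertices, which creates degrees that a grid cannot accommodate.

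*Partitions into two connected parts:* Extending a partial red-blue coloring so that both colors are connected is NP-hard on planar graphs, as shown by Gray et al. [8], and on grids, as shown by Demaine et al. [4]. The idea of two colors competing for a few undecided vertices comes from this line of work. Agarwal et al. [1] use monotone rectilinear formulas to show that splitting an assembly into two connected parts is hard. As in our reduction, their positive and negative clauses are served by different parts. We use none of these theorems.

*Planar satisfiability:* Our starting problem is due to de Berg and Khosravi [3]. Its version with three occurrences per variable appears in Brunner et al. [2].

## 2 Problem Definition, Hardness and Proof Overview

Let $G=(V,E)$ be a connected graph with $n$ vertices, and let $f(v)\in\mathbb{R}^t$ be the point associated with $v\in V$. As in the reduction of [10], several vertices may carry the same point. Appendix A.2 shows that this can be avoided.

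**Definition 2.1** (Feasible clustering). A *feasible $k$-clustering* is a partition of $V$ into $k$ nonempty sets, each of which induces a connected subgraph.

**Problem 2.2** (connected $(k,p)$-clustering). Find a feasible $k$-clustering $C_1,\dots,C_k$ and centers $c_1,\dots,c_k\in\mathbb{R}^t$ of minimum cost
$$\sum_{i=1}^k\sum_{v\in C_i}\|f(v)-c_i\|_2^p .$$

A zero-dimensional affine subspace is a point. Hence the case $p=2$ is exactly connected $m'$-subspace $k$-clustering with $m'=0$.

We call the elements of $\mathbb{Z}^2$ *cells*, and two cells are adjacent if their distance is $1$. A *grid graph with holes* is a connected graph induced by a finite set of cells. The construction in [10] also deletes edges. Allowing this would only enlarge the class of instances.

### 2.1 Hardness

**Theorem 2.3.** *Fix integers $k\ge2$, $t\ge1$, $p\ge1$ and a real $\varepsilon>0$. On grid graphs with holes and points in $\mathbb{R}^t$, approximating connected $(k,p)$-clustering within a factor of $n^{1-\varepsilon}$ is NP-hard.*

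This contains the theorem of [10], including its version for general $p$, whether $k$ is read as a constant or as part of the input. The value $k=1$ has to be excluded in either statement: there is then only one partition, and for $p=2$ the mean is an optimal center.

### 2.2 Proof Overview

There will be a red and a blue cluster. Positive clauses are red and lie above a blue horizontal line, and negative clauses are blue and lie below a red horizontal line. The variables lie between the two lines. To reach the line of its own color, a clause must claim two of the crossing cells at one of its variables. A variable has at most three such cells, so it cannot serve both colors. The arches keep each line connected when clauses cut through it.

## 3 Proof of Hardness of Connected $(k,p)$-Clustering

We reduce from the following problem.

**Problem 3.1** (monotone rectilinear planar SAT). The input is a CNF formula $\varphi$ together with a drawing. Each clause has at most three literals and is *positive* (no literal is negated) or *negative* (all are). The variables are drawn as disjoint intervals on the horizontal axis. Each clause is drawn as a *comb*, that is, a horizontal segment with one vertical *leg* to each of its variables. Positive combs lie above the axis, negative combs lie below it, and combs on the same side are disjoint. Decide whether $\varphi$ is satisfiable.

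This problem is NP-hard [3], even if every variable has at most three legs [2, Lemma B.1]. For completeness, Appendix A.1 derives the second fact from the first. Eliminating unit clauses and pure literals only erases parts of the drawing. We may therefore assume that

- every clause contains at least two variables, and
- every variable has at most three legs, with at least one on each side of the axis.

We first treat the case $k=2$.

### 3.1 The Construction

Let $s$ be the number of variables, and let $L$ be a positive multiple of $6$ that we choose later. Trim each interval and each horizontal clause segment to its outermost legs. Then move the rows and columns of the drawing, keeping their order and the axis, so that all endpoints have coordinates divisible by $6$, all heights are $O(s)$, every interval has length at most $12$, and **consecutive intervals are at distance $L$**.

We make two additions (see Figure 1).

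1. Draw two horizontal *rails* in rows $2$ and $-2$, each reaching two columns beyond the drawing at both ends. A cell where a leg crosses a rail is a *gate* of that leg's clause and of its variable.
2. Over each positive clause with horizontal segment $[a,b]\times\{h\}$, draw the *arch*
$$(a-2,\,2)\to(a-2,\,h+2)\to(b+2,\,h+2)\to(b+2,\,2).$$
Negative clauses get mirrored arches on the lower rail.

In the maximum norm, an arch runs at distance $2$ from its comb, while combs on the same side are at least $6$ apart. So an arch meets no comb and no other arch.

```
BBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBBB
B                                                   B
B rrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrrr B
B r                       r                       r B
B r                       r                       r B
B r                       r                       r B
BBoBBBBBBBBBBBBBBBBBBBBBBBoBBBBBBBBBBBBBBBBBBBBBBBoBB   row  2
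  x                       y                       z
  xxxxxxx           yyyyyyyyyyyyy           zzzzzzz     row  0
        x           y           y           z
RRRRRRRRoRRRRRRRRRRRoRRRRRRRRRRRoRRRRRRRRRRRoRRRRRRRR   row -2
      R b           b R       R b           b R
      R b           b R       R b           b R
      R b           b R       R b           b R
      R bbbbbbbbbbbbb R       R bbbbbbbbbbbbb R
      R               R       R               R
      RRRRRRRRRRRRRRRRR       RRRRRRRRRRRRRRRRR
```

*Figure 1: The instance for $(x\vee y\vee z)\wedge(\bar x\vee\bar y)\wedge(\bar y\vee\bar z)$ with $L=12$, one character per cell. `B` and `R` are the two frames, `o` marks their gates, `r` and `b` are the heads, and `x`, `y`, `z` are the cores.*

Let $G$ be the graph induced by the cells on the drawing. All endpoints of segments have even coordinates, so adjacent cells always lie on a common segment. There are $O(s)$ segments of length $O(sL)$, and thus $n=O(s^2L)$. The cells split into the following connected *parts*:

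- the upper and the lower *frame*, each consisting of a rail (including its gates) and its arches;
- the *head* of each clause, consisting of the cells of its comb beyond the rail;
- the *core* of each variable, consisting of its interval and the cells of its legs in rows $\pm1$.

The only edges between different parts join a gate to the head of its clause and to the core of its variable. Since every variable has legs on both sides, $G$ is connected. Every frame and every head has at least $L$ cells, while a core and its gates together have at most $13+3+3=19$.

Color the upper frame and the heads of the negative clauses *blue*, and all other cells *red*. Set $f=0$ on red cells and $f=1$ on blue cells, where we identify $\mathbb{R}$ with the first coordinate axis of $\mathbb{R}^t$.

### 3.2 Satisfiable and Unsatisfiable Formulas

We begin by turning a satisfying assignment into a cheap clustering.

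**Lemma 3.2.** *If $\varphi$ is satisfiable, then $G$ has a feasible $2$-clustering of cost at most $19s$.*

*Proof.* Fix a satisfying assignment. For each clause, *select* one of its gates whose variable satisfies the clause. Let $R$ consist of the lower frame without its selected gates, the cores of the true variables, and the heads and selected gates of the positive clauses. The complement $B$ has the mirrored description. Give $R$ the center $0$ and $B$ the center $1$. Only cores and gates contribute to the cost, so the cost is at most $19s$. By symmetry, it remains to show that $R$ is connected.

Delete the selected gates from the lower frame one at a time, in order of decreasing distance of their clause segments from the axis. Consider the turn of a clause $C$. The legs of earlier clauses avoid the columns spanned by $C$, as they would otherwise hit its comb. So the rail between the feet of the arch of $C$ is still intact, and together with the arch it forms a cycle through the selected gate of $C$. This gate has degree two in the frame, so deleting it keeps the frame connected.

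Every true variable has a gate on the lower rail. That gate is not selected, and it joins the core to what remains of the lower frame. Every positive head is joined to the core of a true variable by its selected gate. Hence $R$ is connected. $\square$

Conversely, every cheap clustering encodes a satisfying assignment, wherever its centers lie.

**Lemma 3.3.** *If $G$ has a feasible clustering with at most two clusters and cost less than $L/2^p$, then $\varphi$ is satisfiable.*

*Proof.* Call a cluster red if the first coordinate of its center is less than $1/2$, and blue otherwise. A cell in a cluster of the other color pays at least $2^{-p}$, so there are fewer than $L$ such cells. Thus every frame and every head has a cell in a cluster of its own color. In particular, there is one red cluster $R$ and one blue cluster $B$.

Set a variable to true if and only if at least two of its gates lie in $R$.

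Consider a positive clause, and take a shortest path in $R$ from its head to the lower frame. The path leaves the head, never to return, through a gate $g$ of some variable $x$ of the clause. The lower frame can only be entered at a gate, so the path visits another gate after $g$. Let $g'$ be the first one. Between $g$ and $g'$, the path runs either in the core of $x$ or in the upper frame.

In the first case, $g'$ is a gate of $x$. In the second case, the subpath from $g$ to $g'$ consists of blue cells in $R$, so it has fewer than $L$ cells. Gates of different variables are at least $L$ columns apart, so again $g'$ is a gate of $x$. Hence $x$ is true, and the clause is satisfied.

By symmetry, every negative clause contains a variable with two gates in $B$. This variable has at most three gates, so it is false. $\square$

### 3.3 Proof of Theorem 2.3

We may assume $\varepsilon<1$. Let $k=2$ and choose $L=6s^q$ with $q=\lceil4/\varepsilon\rceil$. The construction takes polynomial time, and $n=O(s^{q+2})$ gives $n^{1-\varepsilon}=O(s^{q-2})$.

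If $\varphi$ is satisfiable, then by Lemma 3.2 an $n^{1-\varepsilon}$-approximation has cost at most $19s\cdot n^{1-\varepsilon}=O(s^{q-1})$. This is less than $L/2^p$ once $s$ exceeds a constant, and smaller formulas can be decided directly. If $\varphi$ is unsatisfiable, then by Lemma 3.3 every solution costs at least $L/2^p$. So the approximation algorithm decides Problem 3.1.

For $k>2$, extend the upper rail to the left by $k-2$ new cells that carry the points $3L,6L,\dots,3(k-2)L$. As singleton clusters, they cost nothing. A cluster that contains a new cell and any other cell has two points at distance at least $2L$, so it costs at least $L$. In a solution of cost less than $L/2^p$, the new cells are therefore singletons, and the other two clusters partition $G$. Both lemmas thus carry over, and so does the calculation above. $\square$

## 4 Conclusion

The inapproximability of Connected Subspace Clustering on grid graphs with holes can be read directly from the drawing of a planar formula. Neither many clusters nor many dimensions are responsible for it, since two clusters and the values $0$ and $1$ already give the factor $n^{1-\varepsilon}$. Our instances have many holes. These can be filled in at the price of additional clusters (Appendix A.2), but our argument does not cover a fixed number of clusters on a grid without holes.

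## References

[1] P. K. Agarwal, B. Aronov, T. Geft, and D. Halperin, *On two-handed planar assembly partitioning with connectivity constraints*, arXiv:2009.12369, 2020.

[2] J. Brunner, L. Chung, M. Coulombe, E. D. Demaine, T. Gomez, and J. Lynch, *Complexity of Solo Chess with unlimited moves*, arXiv:2302.01405, 2023.

[3] M. de Berg and A. Khosravi, *Optimal binary space partitions in the plane*, in Proc. COCOON, 2010, pp. 216–225.

[4] E. D. Demaine, J. Lynch, M. Rudoy, and Y. Uno, *Yin-Yang puzzles are NP-complete*, arXiv:2106.15585, 2021.

[5] L. Drexler, J. Eube, K. Luo, D. Reineccius, H. Röglin, M. Schmidt, and J. Wargalla, *Connected k-center and k-diameter clustering*, Algorithmica, 86 (2024), pp. 3425–3464.

[6] J. Eube, K. Luo, D. Reineccius, H. Röglin, and M. Schmidt, *Connected k-median with disjoint and non-disjoint clusters*, in Proc. ESA, 2025; arXiv:2507.02774.

[7] R. Ge, M. Ester, B. J. Gao, Z. Hu, B. K. Bhattacharya, and B. Ben-Moshe, *Joint cluster analysis of attribute data and relationship data: The connected k-center problem, algorithms and applications*, ACM Trans. Knowl. Discov. Data, 2 (2008), pp. 7:1–7:35.

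[8] C. Gray, F. Kammer, M. Löffler, and R. I. Silveira, *Removing local extrema from imprecise terrains*, arXiv:1002.2580, 2010.

[9] N. Gupta, A. Pancholi, and Y. Sabharwal, *Clustering with internal connectedness*, in Proc. WALCOM, 2011, pp. 158–169.

[10] J. Hillebrand, J. Höckendorff, J. Kusche, K. Luo, H. Röglin, M. Schmidt, C. Sohler, and B. Uebbing, *Connected subspace clustering: Hardness, a scalable heuristic, and an application to sea level geodesy*, arXiv:2608.14215, 2026.

[11] N. Robertson and P. D. Seymour, *Graph minors. XIII. The disjoint paths problem*, J. Combin. Theory Ser. B, 63 (1995), pp. 65–110.

## A Further Theory

### A.1 Three legs per variable

We recall the standard variable-splitting argument (cf. [2]). Let $x$ have $d>3$ legs. The two sides of the drawing can be deformed independently, so we may assume that the positive legs of $x$ lie to the left of its negative legs. Cut its interval into new variables $x_1,y_1,x_2,\dots,y_{d-1},x_d$, with the $j$-th leg ending on $x_j$. For $j<d$, add the clauses $\bar x_j\vee\bar y_j$ and $y_j\vee x_{j+1}$, drawn close to the axis between legs $j$ and $j+1$. Every new variable has at most three legs.

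A satisfying assignment of the old formula extends by setting $x_j=x$ and $y_j=\bar x$. Conversely, the new clauses force $x_j\Rightarrow x_{j+1}$. So if some $x_j$ satisfies an old positive clause, then no $x_i$ satisfies an old negative clause. Setting $x$ to true in this case, and to false otherwise, satisfies the old formula.

### A.2 Variants and tightness

None of the following remarks is used in Section 3.

*Discrete centers.* Lemma 3.2 uses input points as centers, and Lemma 3.3 allows arbitrary centers. So Theorem 2.3 also holds for the discrete problem considered in [10].

*Distinct points.* Add $i/(4n^2)$ to the value of the $i$-th cell. All points become distinct, and each moves by at most $1/(4n)$. The solution of Lemma 3.2 now costs at most $2^p\cdot19s+1$. A cell in a cluster of the other color still pays at least $4^{-p}$, so Lemma 3.3 holds with the threshold $L/4^p$. Only constants change in Section 3.3.

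*Grids without holes.* If $k$ is part of the input, then Theorem 2.3 holds for full rectangular grids. Fill the bounding box of $G$, which has $O(s^2L)$ cells, with new cells of value $3L$. If the new cells form $h$ connected components, set $k=h+2$. Taking these components as clusters costs nothing, whereas a cluster with both old and new cells costs at least $L$. A solution of cost less than $L/2^p$ thus spends at least $h$ clusters on the new cells and leaves at most two for $G$. Both lemmas therefore carry over.

*Tightness.* For fixed $k$ and $p$ there is an $O(n)$-approximation; for $p=1$, see [6]. Let $r$ be the smallest possible maximum radius of a feasible $k$-clustering whose centers belong to their clusters. Drexler et al. [5] compute in polynomial time a feasible clustering of radius $O(r\log^2k)$, whose cost is $O(nr^p)$. On the other hand, every solution has a point at distance at least $r/2$ from its center, since otherwise moving each center to a point of its cluster would give a radius below $r$. The optimum is therefore at least $(r/2)^p$.
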